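\documentclass[authoryear, preprint, 11pt]{elsarticle}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\begin{frontmatter}
\title{Robust P-spline estimation with dependent errors and any number of knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known convergence rates of M-type penalized splines with difference penalties (P-splines) require independent errors and $o(n^{1/2})$ knots. Both requirements are removed here, for loss functions that may be non-convex and non-smooth. Integrated, pointwise and uniform error bounds are derived from a moment condition on averages of consecutive observations, for all spline and penalty orders. Pairwise independence suffices for the usual rate when the effective dimension is $o(n^{1/2})$, and this threshold is sharp. For bounded score functions and errors that are transformations of a long-memory Gaussian sequence, the minimax rates of the Gaussian model are attained in the $\mathcal{L}_2$ and supremum norms without any moment of the errors. A preliminary scale estimate may be used as long as it stays in a compact interval.
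\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:1}

Suppose that responses are recorded at fixed points $0\le x_1\le\dots\le x_n\le 1$ according to
\begin{equation}
Y_i=f_0(x_i)+\epsilon_i,\quad (i=1,\ldots,n),
\end{equation}
and that the smooth function $f_0$ is to be estimated. In this paper the errors $\epsilon_i$ form a triangular array. They need not be independent or identically distributed, and for suitable loss functions they need not have moments.

The P-splines of \citet{EM96} combine B-splines of order $p$ on $K$ equal subintervals with a penalty, of weight $\lambda$, on the $q$th differences of the coefficients. Their effective dimension is of the order
\begin{equation}
\label{eq:d}
d=K\min\{1,(\lambda K)^{-1/(2q)}\}.
\end{equation}
The least-squares theory was developed by \citet{LR08}, \citet{WSR11} and \citet{X19}. \citet{KV20} extended it to a large class of losses, including the quantile, Huber and Tukey losses. For independent and identically distributed (i.i.d.) errors and $f_0$ with $j$ continuous derivatives, $q\le j\le p$, their main theorem gives local minimizers $\wh f_n$ with
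\begin{equation}
\label{eq:old}
\|\wh f_n-f_0\|_2^2=O_P\big(d/n+\min(1,\lambda K)^2d^{-2q}+K^{-2j}\big).
\end{equation}
It assumes that the first two terms are $o(1/K)$ and that $n^{\delta-1}K^3/d\to0$ for some $\delta>0$, or $n^{\delta-1}K^2\to0$ if the score function is Lipschitz. In particular, $K=o(n^{1/2})$.

The closest later results also concern independent data. \citet{HS21} treat convex losses with derivative penalties, provided that $K$ times the squared rate tends to zero. \citet{CFS24} obtain uniform rates for unpenalized spline M-estimators when $K^2/n\to0$ up to logarithms, and \citet{K26} obtains rates for convex losses in reproducing kernel Hilbert spaces.

Robust smoothers are, however, often applied to time series, such as the yearly emissions analysed by \citet{KV20}. Long memory is known to change the optimal rates \citep{HH90,W96,CDM21}. M-estimation under dependence has been studied for kernel estimators \citep{BGS03}, linear models \citep{Wu07} and sieve regression for time series \citep{LZ26}, and \citet{DM24} treat empirical risk minimization for stationary mixing sequences. We know of no corresponding theory for M-type P-splines. The proof of \eqref{eq:old} relies on an exponential inequality for an empirical process, which is not available under, say, pairwise independence.

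We prove a version of \eqref{eq:old} in which $d/n$ is replaced by a bound on the variance of an average of $n/d$ consecutive observations. It covers pairwise independent, strongly mixing and long-memory errors, and it also controls the pointwise and uniform errors. The result is stronger than \eqref{eq:old} already for i.i.d.\ errors: $K$ may exceed $n$, the orders $p$, $q$ and the smoothness $j$ are unrelated, and the regularization bias is smaller when $j>q$. Lower bounds show that the rates under long memory, and the growth condition on $d$ under pairwise independence, cannot be improved.

The proof adapts two classical devices and uses no entropy bounds. The stochastic remainder is split along dyadic blocks of observations, as in the Rademacher--Menshov inequality, and the logarithm of that inequality is avoided because short blocks matter only for small perturbations of the residuals. The estimator is then localized by a cut-off argument modelled on Caccioppoli's inequality for variational integrals \citep{G83}.

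Section~\ref{sec:2} defines the estimators, Section~\ref{sec:3} contains the results and Section~\ref{sec:4} lists some remaining questions. The proofs are given in the appendix.

\section{M-type P-spline estimators}
\label{sec:2}

\subsection{B-splines on equidistant knots}

Fix integers $p,q\ge1$. Let $B^{[p]}$ be the B-spline of order $p$ with knots $0,1,\ldots,p$, and put
\[
B_k(x)=B^{[p]}(Kx-k+p),\qquad s_\beta(x)=\sum_{k=1}^{K+p-1}\beta_kB_k(x),\qquad x\in[0,1].
\]
There are $K-1$ interior knots. Let $\iota(x)=\max(1,\lceil Kx\rceil)$ be the index of the knot interval containing $x$; for $p=1$ we take $B_k$ to be the indicator of $\{\iota=k\}$. We use the following standard facts \citep{DB01}.
\begin{itemize}
\item[(a)] The $B_k(x)$ are nonnegative, sum to one and vanish unless $\iota(x)\le k<\iota(x)+p$.
\item[(b)] The $p$ B-splines that do not vanish on a knot interval are linearly independent there.
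\item[(c)] The functions $F_k=\sum_{l\ge k}B_l$ are nondecreasing on $[0,1]$.
\end{itemize}

\subsection{Estimators based on a general loss}

With $\Delta\beta_k=\beta_k-\beta_{k-1}$, a loss function $\rho$ and $\lambda\ge0$, an M-type P-spline is a spline $s_{\wh\beta}$ whose coefficients minimize, locally or globally,
\begin{equation}
\label{eq:obj}
L_n(\beta)=\frac1n\sum_{i=1}^n\rho\{Y_i-s_\beta(x_i)\}+\lambda\sum_{k=q+1}^{K+p-1}(\Delta^q\beta_k)^2 .
\end{equation}
Both $K$ and $\lambda$ are deterministic and depend on $n$. For $\lambda=0$ we read \eqref{eq:d} as $d=K$.

\subsection{The penalty at the boundary}

Our knots continue with equal spacing outside $[0,1]$, as recommended by \citet{EM10}. \citet{KV20} introduce their basis with repeated boundary knots, but the differentiation formula behind their Proposition~1 is the one for equal spacing, and \eqref{eq:old} has to be read in that way.

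To see this, take repeated knots, $p=4$, $q=2$, squared loss, i.i.d.\ Gaussian errors, $x_i=i/n$, $\lambda=1/K$, $K\asymp n^{1/5}$ and $f_0(x)=x$. The coefficient vector $\beta$ of $f_0$ begins with $0,1/(3K),1/K$. Hence, if $\mathbf P$ is the matrix of $\Delta^2$, the first entry of $\mathbf P^\top\mathbf P\beta$ is $1/(3K)$. The bias of $\wh\beta$ is $-\lambda(\mathbf H+\lambda\mathbf P^\top\mathbf P)^{-1}\mathbf P^\top\mathbf P\beta$, where the empirical Gram matrix $\mathbf H$ has norm $O(1/K)$, so its length is at least of order $1/K$. The integrated squared bias is then at least of order $K^{-3}$, whereas the integrated variance and the right side of \eqref{eq:old} are $O(K^{-4})$.

\section{Asymptotic properties}
\label{sec:3}

\subsection{M-type P-splines without a scale estimate}

We begin with the design and the tuning parameters.
\begin{itemize}
\item[A.1] There are constants $w_1,w_2>0$ and a positive sequence $\delta_n=o(1/d)$ such that every interval $U\subset[0,1]$ of length $|U|\ge\delta_n$ contains between $w_1n|U|$ and $w_2n|U|$ design points.
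\item[A.2] $d\to\infty$ as $n\to\infty$.
\end{itemize}
The design has to be regular only at the scale $1/d$, so most knot intervals may be empty. For the loss we assume that there are constants $\kappa,\nu\in(0,1]$ and $M,\xi_1,\xi_2>0$ such that the following hold for all $n$, all $i\le n$ and all $|t|\le\kappa$.
\begin{itemize}
\item[A.3] $\rho(y)=\int_0^y\psi(u)\,du$ for a Borel function $\psi$ with $\sup_y|\psi(y+t)-\psi(y)|\le M$.
\item[A.4] $\E\{|\psi(\epsilon_i+t)-\psi(\epsilon_i)|^2\}\le M|t|^\nu$.
\item[A.5] $\E\{\psi(\epsilon_i)\}=0$ and $\xi_1t^2\le t\,\E\{\psi(\epsilon_i+t)\}\le\xi_2t^2$.
\end{itemize}
Assumptions A.1--A.5 follow from those of Theorem~1 of \citet{KV20}, where $\nu=1$, and they involve only the marginal laws of the errors. For convex $\rho$, A.4 is a consequence of A.3 and A.5.

The last assumption concerns the joint law. Write $\|X\|_{(r)}=(\E|X|^r)^{1/r}$ and call a set of consecutive integers a block. Let $a\in(0,1]$ be a constant, let $r\ge2$, and let $v$ be a positive nonincreasing function on $(0,\infty)$ such that $mv(m)$ is nondecreasing. Both $r$ and $v$ may depend on $n$.
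\begin{itemize}
\item[A.6] For every block $I\subset\{1,\ldots,n\}$, of size $m$, and all Borel functions $\phi_i:\R\to[-1,1]$,
\begin{align}
\Big\|\frac1m\sum_{i\in I}\{\phi_i(\epsilon_i)-\E\phi_i(\epsilon_i)\}\Big\|_{(r)}^2&\le v(m)\{s^2+v(m)\}^a,\label{eq:dep}\\
\Big\|\frac1m\sum_{i\in I}\psi(\epsilon_i)\Big\|_{(r)}^2&\le Mv(m),\label{eq:score}
\end{align}
where $s^2=\max_{i\in I}\E\phi_i^2(\epsilon_i)$.
\end{itemize}
The left side of \eqref{eq:dep} never exceeds $4$, so \eqref{eq:dep} implies that it is at most $4v(m)$. Thus, for bounded $\psi$, \eqref{eq:score} follows from \eqref{eq:dep} after enlarging $M$. For $r=2$ the assumption involves only the bivariate laws of the errors. In the examples, $C$ denotes a sufficiently large constant.

\begin{example}[Limited independence]
\label{ex:1}
For pairwise independent errors with $\E\psi^2(\epsilon_i)\le M$, A.6 holds with $r=2$, $a=1$ and $v(m)=1/m$. For independent errors, Bernstein's inequality gives \eqref{eq:dep} for all $r\geq 2$ with $a=1$ and $v(m)=Cr/m$. If $r$ is an even integer, the same bound holds for $r$-wise independent errors, since the $r$th moment is unchanged.
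\end{example}

\begin{example}[Strong mixing]
\label{ex:2}
Let $\vartheta_l$ bound the strong mixing coefficient between $\epsilon_i$ and $\epsilon_{i+l}$, and suppose that $\sum_l\vartheta_l^{1-a}<\infty$ for some $a\in(0,1)$. The inequality of \citet{D68} bounds the absolute covariance of $\phi_i(\epsilon_i)$ and $\phi_{i+l}(\epsilon_{i+l})$ by $C\vartheta_l^{1-a}\max_i\|\phi_i(\epsilon_i)\|_{(2/a)}^2\le C\vartheta_l^{1-a}s^{2a}$. Hence \eqref{eq:dep} holds with $r=2$ and $v(m)=C/m$.
\end{example}

\begin{example}[Transformed Gaussian sequences]
\label{ex:3}
Let each $\epsilon_i$ be a Borel function of $Z_i$, where the $Z_i$ are jointly Gaussian and standardized. Suppose that the correlation matrix of any $m$ consecutive $Z_i$ has norm at most $\Lambda=Cm^{1-\alpha}$, with $\alpha\in(0,1]$. This covers correlations of order $l^{-\alpha}$ at lag $l$ when $\alpha<1$, and absolutely summable correlations when $\alpha=1$. In particular, it covers all independent errors. Theorem~1(i) of \citet{CDP15} states that $\E\prod_{i\in I}g_i(Z_i)\le\prod_{i\in I}\{\E g_i^\Lambda(Z_i)\}^{1/\Lambda}$ for Borel $g_i\ge0$. As $e^y\le1+y+y^2$ for $|y|\le1$, it gives
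\[
\E\exp\Big[t\sum_{i\in I}\{\phi_i(\epsilon_i)-\E\phi_i(\epsilon_i)\}\Big]\le\exp(m\Lambda s^2t^2),\qquad |t|\le\frac1{2\Lambda}.
\]
The sum therefore has $\|\cdot\|_{(r)}$-norm at most $C\{(rm\Lambda)^{1/2}s+r\Lambda\}$. So \eqref{eq:dep} holds for all $r\ge2$ with $a=1$ and $v(m)=Crm^{-\alpha}$.
\end{example}

\begin{example}[Long-memory linear processes]
\label{ex:4}
Let $\epsilon_i=e_i+\sum_{l\ge1}\theta_le_{i-l}$ with $|\theta_l|\le Cl^{-(1+\alpha)/2}$ and $\alpha\in(0,1)$. Let the $e_i$ be i.i.d.\ with mean zero, finite fourth moment and finite Fisher information for location. For $|\phi|\le1$ put $\phi^{[1]}(y)=\E\phi(e_0+y)$ and $\phi^{[2]}(y)=\E\phi^2(e_0+y)$. The Hellinger distance between the laws of $e_0+y$ and $e_0+y'$ is $O(|y-y'|)$, whence
\[
|\phi^{[1]}(y)-\phi^{[1]}(y')|\le C|y-y'|\{\phi^{[2]}(y)^{1/2}+\phi^{[2]}(y')^{1/2}\}.
\]
As in \citet{Wu05}, take $y=\epsilon_i-e_i$ and obtain $y'$ by replacing $e_{i-l}$ with an independent copy. H\"older's inequality shows that the martingale difference of $\phi_i(\epsilon_i)$ at time $i-l$ has standard deviation at most $C(1+l)^{-(1+\alpha)/2}s^{1/2}$; for $l=0$ this is immediate. Differences at distinct times are orthogonal, so a block sum has variance at most $Csm^{2-\alpha}$. This is \eqref{eq:dep} with $r=2$, $a=1/2$ and $v(m)=Cm^{-\alpha}$.
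\end{example}

For real $j>0$, let $\mathcal H^j$ be the class of functions on $[0,1]$ whose derivative of order $\lceil j\rceil-1$ is H\"older continuous with exponent $j-\lceil j\rceil+1$. The bias is described by
\[
b(t)=K^{-\min(j,p)}+\min(1,\lambda K)\,d^{-\min(j,t)} .
\]

\begin{theorem}
\label{thm:1}
Assume A.1--A.5 and $f_0\in\mathcal H^j$ for some $j>0$. There are random splines $\wh f_n$, events $\Omega_n$ on which $\wh f_n$ is a local minimizer of \eqref{eq:obj}, and constants $C,n_0$ with the following property. For $n\ge n_0$ and every pair $(r,v)$ satisfying A.6, with $V=v(n/d)$,
\begin{align}
\Pr(\Omega_n^c)&\le d\,(CV)^{r/2},\label{eq:t1}\\
\E\|\wh f_n-f_0\|_2^2&\le C\{V+b^2(q+1/2)\},\label{eq:t2}\\
\sup_{x\in[0,1]}\|\wh f_n(x)-f_0(x)\|_{(r)}^2&\le C\{V+b^2(q)\},\label{eq:t3}\\
\E\|\wh f_n-f_0\|_\infty^2&\le C\{d^{2/r}V+b^2(q)\}.\label{eq:t4}
\end{align}
The constants are uniform over balls of $\mathcal H^j$. If $\rho$ is convex, global minimizers exist on $\Omega_n$, and $\wh f_n$ may be taken there to be any measurable choice of them.
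\end{theorem}

The only growth condition needed is that the right side of \eqref{eq:t1} tends to zero, and it involves $K$ only through $d$. Taking $r=2$ in Example~\ref{ex:1}, and both $r=2$ and $r=2\log d$ in Example~\ref{ex:3}, gives the following.

\begin{corollary}
\label{cor:1}
Under the assumptions of Theorem~\ref{thm:1}, $\Pr(\Omega_n)\to1$ in each of the cases below.
\begin{itemize}
\item[(i)] If the errors are pairwise independent, $\E\psi^2(\epsilon_i)\le M$ and $d^2/n\to0$, then
\[
\|\wh f_n-f_0\|_2^2=O_P\big(d/n+\min(1,\lambda K)^2d^{-\min(2j,2q+1)}+K^{-2\min(j,p)}\big).
\]
\item[(ii)] If the errors are as in Example~\ref{ex:3}, $\psi$ is bounded and $(d/n)^\alpha\log d\to0$, then
\[
\|\wh f_n-f_0\|_2^2=O_P\{(d/n)^\alpha+b^2(q+1/2)\},\qquad
\|\wh f_n-f_0\|_\infty^2=O_P\{(d/n)^\alpha\log d+b^2(q)\}.
\]
\end{itemize}
\end{corollary}

Since $d\le K$, the condition $Kd/n\to0$ of \citet{KV20} implies $d^2/n\to0$. Part (i) thus contains their theorem, and it gives a smaller regularization bias whenever $j>q$. For example, for $p=4$, $q=2$, $j\ge5/2$ and $\lambda K\ge1$, the best rate obtainable from \eqref{eq:old} is $n^{-4/5}$, while part (i) gives $n^{-5/6}$. The exponent $2q+1$ reflects a boundary effect that is known for least-squares smoothing splines \citep{RR83}.

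For every $j\le\max(p,q)$ one can arrange that $b(q)=O(d^{-j})$. If $j\le p$, take $K=d$ and $\lambda K\le\min(1,d^{q-j})$. If $j\le q$, take any $K\ge d^{\max(1,j/p)}$ and $\lambda=K^{2q-1}d^{-2q}$. The second choice allows $j>p$, so a high-order penalty compensates for a low-order spline, as \citet{LR08} found for least squares. With $d\asymp n^{\alpha/(2j+\alpha)}$ and $d\asymp(n^\alpha/\log n)^{1/(2j+\alpha)}$, respectively, part (ii) then yields
\begin{equation}
\label{eq:rates}
\|\wh f_n-f_0\|_2=O_P\big(n^{-j\alpha/(2j+\alpha)}\big),\qquad
\|\wh f_n-f_0\|_\infty=O_P\big\{(n^{-\alpha}\log n)^{j/(2j+\alpha)}\big\}.
\end{equation}
For bounded $\psi$ and $j>1/2$, the first rate also holds in Example~\ref{ex:4}, and in Example~\ref{ex:2} with $\alpha=1$, because then $dV\asymp d^{1-2j}\to0$.

\subsection{M-type P-splines with an estimated scale}

Now replace $\rho$ in \eqref{eq:obj} by $\rho(\cdot/\wh\sigma)$, where $\wh\sigma>0$ is any statistic. \citet{KV20} require $\wh\sigma$ to be root-$n$ consistent, which cannot be expected in general under long memory. We need only that it stays in an interval $[\sigma_1,\sigma_2]\subset(0,\infty)$ on which the following conditions hold. Write $\psi_\sigma=\psi(\cdot/\sigma)$.
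\begin{itemize}
\item[B.3] $\rho$ has a Lipschitz derivative $\psi$, and $\|\psi_\sigma-\psi_{\sigma'}\|_\infty\le M|\sigma-\sigma'|$ for $\sigma,\sigma'\in[\sigma_1,\sigma_2]$.
\item[B.4] The functions $\psi_\sigma$, $\sigma\in[\sigma_1,\sigma_2]$, satisfy A.5 with common constants.
\end{itemize}
These follow from conditions B.3 and B.5 of that paper when the expansion in the latter is understood to be locally uniform in the scale.

\begin{theorem}
\label{thm:2}
Assume A.1, A.2, B.3, B.4 and $f_0\in\mathcal H^j$, and read A.6 with $\psi_{\sigma_1}$ in place of $\psi$. Then the conclusions of Theorem~\ref{thm:1} hold for the loss $\rho(\cdot/\wh\sigma)$, with $\Pr(\wh\sigma\notin[\sigma_1,\sigma_2])$ added to the right side of \eqref{eq:t1}.
\end{theorem}

\subsection{Sharpness}

The rates \eqref{eq:rates} are optimal already for fractional Gaussian noise with Hurst index $1-\alpha/2$, which falls under both Example~\ref{ex:3} and the next proposition. Bounds of this kind go back to \citet{HH90} and \citet{W96}; we include a short proof that covers both norms.

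\begin{prop}
\label{prop:1}
Let $x_i=i/n$ and let the errors be stationary, centred and Gaussian, with spectral density at least a positive multiple of $|\omega|^{\alpha-1}$ on $[-\pi,\pi]$, where $\alpha\in(0,1]$. Then no estimator improves on either rate in \eqref{eq:rates} uniformly over a ball of $\mathcal H^j$.
\end{prop}

For $r$-wise independent errors, $r$ even, and bounded $\psi$, Theorem~\ref{thm:1} gives the rate of Corollary~\ref{cor:1}(i) and uniform consistency when $d=o(n^{r/(r+2)})$. Beyond this threshold the estimator can break down.

\begin{theorem}
\label{thm:3}
Let $r\ge2$ be a fixed even integer, $x_i=i/n$, $f_0=0$ and $\psi(y)=\max\{-1,\min(1,y)\}$. Let $K\le n$ and $\lambda$ be any sequences with $d=o(n)$ and $d/n^{r/(r+2)}\to\infty$. There is an array of $r$-wise independent standard Cauchy errors such that every sequence of minimizers of \eqref{eq:obj} satisfies $\|\wh f_n-f_0\|_\infty\to\infty$ in probability. If $r=2$, then also
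\[
(n/d)\,\|\wh f_n-f_0\|_2^2\to\infty\quad\text{in probability}.
\]
\end{theorem}

Assumptions A.1--A.6 hold in this example, and for $r=2$ and $j\ge1$ the squared bias terms are $O(d^{-2})=o(d/n)$. So the rate of Corollary~\ref{cor:1}(i) holds when $d^2/n\to0$ and can fail when $d^2/n\to\infty$.

\section{Concluding remarks}
\label{sec:4}

The accuracy of an M-type P-spline is controlled by averages over about $n/d$ consecutive errors, however many knots are used. For non-convex losses our results concern a local minimizer, as do those of \citet{KV20}. We have not treated data-driven choices of $\lambda$, or the borderline case $d\asymp n^{r/(r+2)}$. Lemma~\ref{lem:3} uses the ordering of the design points, so spatially dependent errors would call for a further argument.

\section*{Appendix: Proofs}

Put $\mu=\lambda K$, $N=\max(1,\mu^{1/(2q)})$ and $h=N/K=1/d$, so that $\mu N^{-2q}=\min(1,\mu)$. Generic positive constants are written $C$ and $c_0$. In the upper bounds they depend only on $p$, $q$, $j$, the H\"older norm of $f_0$ and the constants in the assumptions, and not on $r$ or $v$. Further dependence is shown by a subscript. We always take $n$ large.

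\begin{lemma}
\label{lem:1}
For $f_0\in\mathcal H^j$ there is $\beta^\star$ such that $\|f_0-s_{\beta^\star}\|_\infty\le Cb(q+1)$ and, for all $k,k'$,
\[
\mu N^{-q}|\Delta^q\beta^\star_k|\le Cb(q),\qquad
\mu N^{-q}|\Delta^q\beta^\star_k-\Delta^q\beta^\star_{k'}|\le C(1+|k-k'|/N)\,b(q+1).
\]
\end{lemma}

\begin{proof}
Extend $f_0$ to $\R$ with comparable H\"older norm. If $j\ge q$, let $f=f_0$. If $j<q$, let $f$ be the convolution of $f_0$ with $h^{-1}\varphi(\cdot/h)$, where $\varphi$ is smooth and compactly supported, has integral one and has vanishing moments of orders $1,\ldots,q$. In the latter case $f$ has bounded H\"older norm, and Taylor's formula gives $\|f^{(q)}\|_\infty\le Ch^{j-q}$ and $\|f-f_0\|_\infty\le Ch^j\le Cb(q+1)$.

The $k$th B-spline coefficient of a polynomial of degree less than $p$ is a linear combination of its values at $(k-l)/K$, $0\le l<p$. By translation and scale invariance, the weights $a_l$ depend only on $p$. Put $\bar f(x)=\sum_la_lf(x-l/K)$ and $\beta_k^\star=\bar f(k/K)$. The map $f\mapsto s_{\beta^\star}$ is local and bounded and it reproduces these polynomials, so $\|f-s_{\beta^\star}\|_\infty\le CK^{-\min(j,p)}$. Moreover,
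\[
\mu N^{-q}\Delta^q\beta^\star_k=\min(1,\mu)\,h^q\int_{[0,1]^q}\bar f^{(q)}\Big(\frac{k-t_1-\dots-t_q}{K}\Big)dt .
\]
This gives the first bound on the differences. It implies the second if $j\le q$, since then $b(q)=b(q+1)$. If $j>q$, use that $\bar f^{(q)}$ is H\"older continuous with exponent $\min(j-q,1)$.
\end{proof}

For a block $W\subset\{1,\ldots,K\}$ define
\[
J_W=\{x\in[0,1]:\iota(x)\in W\},\qquad I_W=\{i:x_i\in J_W\},\qquad W^+=W+\{0,\ldots,p-1\}.
\]
For a coefficient vector $\gamma$, let $\|\Delta^l\gamma\|_W^2$ be the sum of $(\Delta^l\gamma_k)^2$ over the $k$ with $k-l,k\in W^+$, and set
\[
E_W(\gamma)=N^{-1}\big(\|\gamma\|_W^2+\mu\|\Delta^q\gamma\|_W^2\big),\qquad \bar\gamma_i=\max_{0\le l<p}|\gamma_{\iota(x_i)+l}| .
\]
Properties (a) and (b) of the B-splines give
\begin{equation}
\label{eq:stab}
c_0\|\gamma\|_W^2\le K\int_{J_W}s_\gamma^2\le\|\gamma\|_W^2 .
\end{equation}
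With $k_0=\min W$, we have $F_{k_0}=1$ on $J_W$, and summation by parts gives
\begin{equation}
\label{eq:abel}
s_\gamma=\gamma_{k_0}F_{k_0}+\sum_{k\in W^+,\,k>k_0}(\Delta\gamma_k)F_k\quad\text{on }J_W .
\end{equation}

\begin{lemma}
\label{lem:2}
Assume A.1 and let $|W|\ge(q+1)N$. For every $\gamma$, with $E=E_W(\gamma)$,
\begin{itemize}
\item[(i)] $N^{2l-1}\|\Delta^l\gamma\|_W^2\le CE$ for $0\le l\le q$;
\item[(ii)] the total variation of $s_\gamma$ on $J_W$ is at most $C(|W|E/N)^{1/2}$;
\item[(iii)] $\max_{k\in W^+}\gamma_k^2+(nh)^{-1}\sum_{i\in I_W}\bar\gamma_i^2\le CE$;
\item[(iv)] $E\le C\{(nh)^{-1}\sum_{i\in I_W}s_\gamma^2(x_i)+\mu N^{-1}\|\Delta^q\gamma\|_W^2\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $\mu\le1$, then $N=1$ and $\|\Delta^l\gamma\|_W\le2^l\|\gamma\|_W$. Otherwise $\mu=N^{2q}$. Consider $u(t)=\sum_{k\in W^+}\gamma_kB^{[q+1]}(t-k)$ on $[k_0+q,\max W^++1]$, an interval of length at least $N$. There $u^{(l)}(t)=\sum_k(\Delta^l\gamma_k)B^{[q+1-l]}(t-k)$, the sum being over $k-l,k\in W^+$. As in \eqref{eq:stab}, $\int|u^{(l)}|^2\asymp\|\Delta^l\gamma\|_W^2$. The claim follows from the interpolation inequality
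\[
N^{2l}\int|u^{(l)}|^2\le C\Big(\int u^2+N^{2q}\int|u^{(q)}|^2\Big).
\]
It is obtained from the inequality on the unit interval \citep[Theorem 5.2]{AF03} by rescaling and summing over subintervals with lengths in $[N,2N]$.

(ii) By \eqref{eq:abel} and property (c), the variation is at most $|W^+|^{1/2}\|\Delta\gamma\|_W$. Apply (i).

(iii) Partition $J_W$ into intervals $U$ with lengths in $[h,2h]$, and let $\Gamma_U=\iota(U)+\{0,\ldots,p-1\}$. These blocks cover $W^+$, have between $N$ and $2N+p+1$ elements, and no index lies in more than $p+2$ of them. Since
\[
\max_{k\in\Gamma_U}\gamma_k^2\le\frac{2}{|\Gamma_U|}\sum_{k\in\Gamma_U}\gamma_k^2+2|\Gamma_U|\sum_{k-1,k\in\Gamma_U}(\Delta\gamma_k)^2,
\]
part (i) gives $\sum_U\max_{\Gamma_U}\gamma_k^2\le CE$. Each $U$ contains at most $2w_2nh$ design points, and (iii) follows.

(iv) Now use intervals $U$ with lengths in $[\theta h,2\theta h]$, for a constant $\theta\le1/2$. At most $N+p+1$ of the $F_k$ are nonconstant on a given $U$, and their oscillations satisfy $\sum_U\osc_U^2(F_k)\le1$ for each $k$. By \eqref{eq:abel} and the Schwarz inequality, $\sum_U\osc_U^2(s_\gamma)\le CN\|\Delta\gamma\|_W^2\le CE$. As soon as $\delta_n\le\theta h$, A.1 gives
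\[
\int_Us_\gamma^2\le\frac{2}{w_1n}\sum_{x_i\in U}s_\gamma^2(x_i)+4\theta h\osc_U^2(s_\gamma).
\]
Sum over $U$ and use \eqref{eq:stab} to get $N^{-1}\|\gamma\|_W^2\le C(nh)^{-1}\sum_{i\in I_W}s_\gamma^2(x_i)+C\theta E$, with $C$ free of $\theta$. Choose $\theta$ with $C\theta\le1/2$.
\end{proof}

The next lemma takes the place of the usual empirical process argument.

\begin{lemma}
\label{lem:3}
Assume A.3, A.4 and \eqref{eq:dep}. Let $I$ be a block of size $m$, let $\eta\in(0,1)$ and $v(m)^{1/2}\le u_0\le1$, and let $R_i$ be constants with $|R_i|\le\min(u_0,\kappa/2)$. Let $\zeta_i(u)$ be $\psi(\epsilon_i+R_i+u)-\psi(\epsilon_i)$ minus its expectation. There is a random variable $X\ge0$ with $\|X\|_{(r)}^2\le C_\eta v(m)$ such that, simultaneously for all $g\in[-\kappa/2,\kappa/2]^I$,
\[
\Big|\frac1m\sum_{i\in I}\int_0^{g_i}\zeta_i(u)\,du\Big|\le\eta G^2+GX,\qquad G=u_0+\max_{i\in I}|g_i|+\sum_{i-1,i\in I}|g_i-g_{i-1}| .
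\]
\end{lemma}

\begin{proof}
Let $\mathcal P_0=\{I\}$. Obtain $\mathcal P_{l+1}$ by halving each block of $\mathcal P_l$ as evenly as possible, singletons being kept. Stop at the first level $l_*$ with $2^{l_*}\ge m$, where all blocks are singletons. Every $P\in\mathcal P_l$ satisfies $m2^{-l-1}\le|P|\le m2^{1-l}$. Let $g_P$ be the value of $g$ at the first index of $P$, and let $g'_P$ be the corresponding value for the parent of $P$, with $g'_P=0$ at level $0$. With $S_P(u)=\sum_{i\in P}\zeta_i(u)$, telescoping gives
\begin{equation}
\label{eq:tele}
\frac1m\sum_{i\in I}\int_0^{g_i}\zeta_i(u)\,du=\sum_{l=0}^{l_*}\frac1m\sum_{P\in\mathcal P_l}\int_{g'_P}^{g_P}S_P(u)\,du .
\end{equation}
At each level $\sum_P|g_P-g'_P|\le G$, because a first child contributes zero and a second child contributes at most the variation of $g$ over its parent.

Put $t_l=8M2^{-l}/\eta$. Since $|S_P|\le2M|P|$, the $l$th term of \eqref{eq:tele} is at most $\eta t_lG/2$ in absolute value. The levels with $t_l\le G$ therefore contribute at most $\eta G^2$ in total.

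To treat the remaining levels, define for every $l\le l_*$
\[
\mathcal U_l=\{u:|u|\le\kappa/2,\ |u|+u_0\le t_l\},\qquad
X_l^2=\frac1{m^2}\sum_{P\in\mathcal P_l}\int_{\mathcal U_l}\frac{S_P^2(u)}{|u|+u_0}\,du .
\]
These do not depend on $g$. On all ranges of integration in \eqref{eq:tele} we have $|u|+u_0\le G$, so the ranges lie in $\mathcal U_l$ if $t_l>G$. By the Schwarz inequality, the $l$th term is then at most $(G\sum_P|g_P-g'_P|)^{1/2}X_l\le GX_l$ in absolute value. The asserted inequality follows with $X=\sum_lX_l$.

It remains to bound $X_l$ when $\mathcal U_l$ is nonempty, in which case $2^lu_0\le8M/\eta$. For $P\in\mathcal P_l$ we have $|P|v(|P|)\le mv(m)$, and hence $v(|P|)\le2^{l+1}u_0^2\le C_\eta u_0$. Apply \eqref{eq:dep} to $\phi_i(y)=\{\psi(y+R_i+u)-\psi(y)\}/M$ and use A.4 to obtain
\[
\|S_P(u)\|_{(r)}^2\le C_\eta|P|\,m\,v(m)\,(|u|+u_0)^{a\nu},\qquad u\in\mathcal U_l .
\]
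Minkowski's inequality with exponent $r/2$ now gives
\begin{equation}
\label{eq:Xl}
\|X_l\|_{(r)}^2\le C_\eta v(m)\int_{\mathcal U_l}(|u|+u_0)^{a\nu-1}du\le C_\eta v(m)2^{-la\nu},
\end{equation}
and the square roots of these bounds are summable over $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take $\beta^\star$ from Lemma~\ref{lem:1} and put $R=f_0-s_{\beta^\star}$ and $R_i=R(x_i)$. By A.2, $b(q)\to0$, so we may assume $\|R\|_\infty\le\kappa/2$. Let $\wh\beta$ be a measurable minimizer of the continuous function $L_n$ over the box
\[
\mathcal B=\{\beta:\max_k|\beta_k-\beta_k^\star|\le\kappa/2\}.
\]
Let $\wh f_n=s_{\wh\beta}$, and let $\Omega_n$ be the event that no minimizer over $\mathcal B$ lies on its boundary. Neither depends on $(r,v)$. On $\Omega_n$, $\wh\beta$ is a local minimizer of $L_n$. If $\rho$ is convex, then on $\Omega_n$ we have $L_n>L_n(\wh\beta)$ outside $\mathcal B$, so the global minimizers are exactly the minimizers over $\mathcal B$.

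Since $\|\wh f_n-f_0\|_\infty\le\kappa$, all four bounds are trivial if $V$ exceeds a fixed positive constant. We therefore assume that $V$ is small, and in particular that $u_0:=V^{1/2}+\|R\|_\infty\le1$. Put $\gamma=\beta^\star-\wh\beta$.

\medskip\noindent\emph{Step 1: a local comparison.}
Let $A\ge\max\{4(p+q),1/w_1\}$ be a constant to be chosen; until then, $C$ does not depend on $A$. Put $H=\lceil AN\rceil$ and split $\{1,\ldots,K\}$ into consecutive blocks $T_1,\ldots,T_D$ with sizes in $[H,2H]$. For large $n$, $3\le D\le d$. For $1\le c<D$ let $W_c=T_c\cup T_{c+1}$ and $E_c=E_{W_c}(\gamma)$, and set $W_0=W_D=\emptyset$ and $E_0=E_D=0$.

Fix $c$ and write $W=W_c$, $\wt W=W_{c-1}\cup W_c\cup W_{c+1}$, $\wt E=E_{\wt W}(\gamma)$, $I=I_{\wt W}$ and $m=|I|$. Neighbouring sets $W_c$ share more than $q$ indices, so
\begin{equation}
\label{eq:overlap}
\wt E\le E_{c-1}+E_c+E_{c+1}.
\end{equation}
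By A.1, $nh\le m\le CAnh$, and thus $v(m)\le V$.

By sampling a smooth function, choose $\chi_k\in[0,1]$ equal to one on $W^+$ and to zero at distance $H/2$ or more from $W^+$, with $|\Delta^l\chi_k|\le CH^{-l}$ for $l\le q$. Let $\wt\gamma=(1-\chi)\gamma$, the product being coordinatewise, and put $g_i=s_\gamma(x_i)$ and $\wt g_i=s_{\wt\gamma}(x_i)$. Then $\beta^\star-\wt\gamma\in\mathcal B$. As $H\ge4(p+q)$, replacing $\gamma$ by $\wt\gamma$ changes only residuals with $i\in I$ and differences that occur in $\|\Delta^q\cdot\|_{\wt W}$.

Let $\Phi_i(t)=\int_0^t\E\psi(\epsilon_i+u)\,du$. With $\zeta_i$ as in Lemma~\ref{lem:3}, for $|t|\le\kappa/2$,
\[
\rho(\epsilon_i+R_i+t)-\rho(\epsilon_i+R_i)=\Phi_i(R_i+t)-\Phi_i(R_i)+t\psi(\epsilon_i)+\int_0^t\zeta_i(u)\,du .
\]
After division by $h$, the inequality $L_n(\beta^\star-\gamma)\le L_n(\beta^\star-\wt\gamma)$ therefore reads
\begin{equation}
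\label{eq:basic}
\Theta_1+\Theta_2\le\Theta_3+\Theta_4,
\end{equation}
where
\begin{align*}
\Theta_1&=\frac1{nh}\sum_{i\in I}\{\Phi_i(R_i+g_i)-\Phi_i(R_i+\wt g_i)\},&
\Theta_2&=\frac\mu N\big(\|\Delta^q\gamma\|_{\wt W}^2-\|\Delta^q\wt\gamma\|_{\wt W}^2\big),\\
\Theta_3&=\frac{2\mu}N\sum_{k-q,k\in\wt W^+}\Delta^q\beta_k^\star\,\Delta^q(\chi\gamma)_k,&
\Theta_4&=\frac1{nh}\sum_{i\in I}\Big\{(\wt g_i-g_i)\psi(\epsilon_i)+\int_{g_i}^{\wt g_i}\zeta_i(u)\,du\Big\}.
\end{align*}

\medskip\noindent\emph{Step 2: the expected loss.}
Let $\omega_i=1-\chi_{\iota(x_i)}\in[0,1]$. Then $|g_i|,|\wt g_i|\le\bar\gamma_i$ and $|\wt g_i-\omega_ig_i|\le CA^{-1}\bar\gamma_i$. By A.5, $\Phi_i(g_i)-\Phi_i(\omega_ig_i)$ is nonnegative. For $i\in I_W$ we have $\omega_i=0$, and this difference is at least $\xi_1g_i^2/2$. Since $|\Phi_i'(t)|\le\xi_2|t|$, it differs from the $i$th summand of $\Theta_1$ by at most
\[
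C(\bar\gamma_i+u_0)(A^{-1}\bar\gamma_i+u_0)\le C(A^{-1}\bar\gamma_i^2+Au_0^2).
\]
Lemma~\ref{lem:2}(iii) gives
\begin{equation}
\label{eq:T1}
\Theta_1\ge\frac{\xi_1}{2nh}\sum_{i\in I_W}g_i^2-CA^{-1}\wt E-C_Au_0^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the penalty.}
The discrete Leibniz rule gives $\Delta^q\wt\gamma_k=(1-\chi_k)\Delta^q\gamma_k-z_k$, where
\[
z_k=\sum_{l=1}^q\binom ql(\Delta^l\chi_k)(\Delta^{q-l}\gamma_{k-l}).
\]
Summing over $k-q,k\in\wt W^+$ and using $\mu\le N^{2q}$ and Lemma~\ref{lem:2}(i), we get $\mu N^{-1}\sum_kz_k^2\le CA^{-2}\wt E$. As $0\le\chi\le1$ and $\chi=1$ on $W^+$, the Schwarz inequality yields
\begin{equation}
\label{eq:T2}
\Theta_2\ge\mu N^{-1}\|\Delta^q\gamma\|_W^2-CA^{-1}\wt E,\qquad E_{\wt W}(\wt\gamma)+E_{\wt W}(\chi\gamma)\le C\wt E .
\end{equation}

Let $b_c=b(q)$ for $c\in\{1,D-1\}$ and $b_c=b(q+1)$ otherwise. In the second case $\chi\gamma$ vanishes at the first $q$ and the last $q$ indices of $\wt W^+$. Then $\sum_k\Delta^q(\chi\gamma)_k=0$, and we may subtract from every $\Delta^q\beta^\star_k$ in $\Theta_3$ its value at one fixed index of the sum. In both cases Lemma~\ref{lem:1} and Lemma~\ref{lem:2}(i) give
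\begin{equation}
\label{eq:T3}
|\Theta_3|\le C_Ab_cN^{q-1}|\wt W^+|^{1/2}\|\Delta^q(\chi\gamma)\|_{\wt W}\le C_Ab_c\wt E^{1/2}\le A^{-1}\wt E+C_Ab_c^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the stochastic term.}
Let $k_0=\min\wt W$ and define
\[
\Psi_k=\frac1m\sum_{i\in I}F_k(x_i)\psi(\epsilon_i),\qquad X'=\Big(\Psi_{k_0}^2+N^{-1}\sum_{k\in\wt W^+}\Psi_k^2\Big)^{1/2}.
\]
Write $F_k(x_i)=\int_0^1\mathbf 1\{F_k(x_i)>t\}\,dt$. By property (c), the sets $\{i\in I:F_k(x_i)>t\}$ are blocks. As $m^2v(m)$ is nondecreasing, \eqref{eq:score} gives $\|\Psi_k\|_{(r)}^2\le MV$, and so $\|X'\|_{(r)}^2\le C_AV$. By \eqref{eq:abel} applied to $\chi\gamma$, Lemma~\ref{lem:2}(i), (iii) and \eqref{eq:T2},
\[
\Big|\frac1m\sum_{i\in I}(\wt g_i-g_i)\psi(\epsilon_i)\Big|\le C\wt E^{1/2}X' .
\]
Next apply Lemma~\ref{lem:3}, with $\eta=A^{-3}$, to $g$ and to $\wt g$. For both, Lemma~\ref{lem:2}(ii), (iii) and \eqref{eq:T2} show that $G\le\bar G:=u_0+C(A\wt E)^{1/2}$. With $\Xi_c=X+X'$ we obtain
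\begin{equation}
\label{eq:T4}
|\Theta_4|\le CA\big(\wt E^{1/2}X'+A^{-3}\bar G^2+\bar GX\big)\le CA^{-1}\wt E+C_A(\Xi_c^2+u_0^2).
\end{equation}
The variable $\Xi_c$ does not depend on $\wh\beta$, and $\|\Xi_c\|_{(r)}^2\le C_AV$.

\medskip\noindent\emph{Step 5: conclusion.}
Insert \eqref{eq:T1}--\eqref{eq:T4} in \eqref{eq:basic} and use Lemma~\ref{lem:2}(iv). Since $u_0^2\le C(V+b_c^2)$, this gives $E_c\le CA^{-1}\wt E+C_A(\Xi_c^2+V+b_c^2)$. Fix $A\ge6C$. By \eqref{eq:overlap}, every minimizer over $\mathcal B$ satisfies
\begin{equation}
\label{eq:rec}
E_c\le\tfrac16(E_{c-1}+E_c+E_{c+1})+C(\Xi_c^2+V+b_c^2),\qquad1\le c<D .
\end{equation}
For fixed $n$ the $E_c$ are bounded. Take in turn the sum over $c$, the maximum of the $\|\cdot\|_{(r/2)}$-norms, and the maximum over $c$. Each time the first term on the right is at most half of the left side. Therefore
\begin{align*}
\frac1d\sum_c\E(E_c)&\le C\{V+b^2(q+1)+b^2(q)/d\}\le C\{V+b^2(q+1/2)\},\\
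\max_c\|E_c\|_{(r/2)}&\le C\{V+b^2(q)\},\\
\max_cE_c&\le C\{\max_c\Xi_c^2+V+b^2(q)\}.
\end{align*}
Now $f_0-\wh f_n=R+s_\gamma$. By \eqref{eq:stab}, $\|s_\gamma\|_2^2\le d^{-1}\sum_cE_c$. By Lemma~\ref{lem:2}(iii), $s_\gamma^2\le\max_{k\in W_c^+}\gamma_k^2\le CE_c$ on $J_{W_c}$. Moreover, $\E\max_c\Xi_c^r\le d(CV)^{r/2}$. These facts prove \eqref{eq:t2}--\eqref{eq:t4}.

Finally, as $V$ and $b(q)$ are small, there is $c_0$ such that $\max_c\Xi_c\le c_0$ forces $\max_k|\gamma_k|<\kappa/2$ for every minimizer over $\mathcal B$. Markov's inequality gives \eqref{eq:t1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
On the event $\{\wh\sigma\notin[\sigma_1,\sigma_2]\}$ replace $\wh\sigma$ by $\sigma_1$, and remove this event from $\Omega_n$. The scores $\sigma^{-1}\psi_\sigma$ of the losses $\rho(\cdot/\sigma)$, $\sigma\in[\sigma_1,\sigma_2]$, satisfy A.3--A.5 with common constants. Hence $A$, $u_0$ and the sets $\mathcal U_l$ can be chosen independently of $\sigma$. With these fixed, $\Xi_c$ is a seminorm $\Xi_c(\varphi)$ of the score $\varphi$ from which it is built, and $\Xi_c(\varphi)\le C_n\|\varphi\|_\infty$. Inequality \eqref{eq:rec} was derived for each realization of the errors. It thus holds for $\sigma=\wh\sigma$ with $\sigma_1^{-1}\sup_\sigma\Xi_c(\psi_\sigma)$ in place of $\Xi_c$, and it suffices to show that $\|\sup_\sigma\Xi_c(\psi_\sigma)\|_{(r)}\le CV^{1/2}$.

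Let $\varphi=\psi_\sigma-\psi_{\sigma'}$ and $\delta=|\sigma-\sigma'|$. By B.3 and B.4, $\E\varphi(\epsilon_i)=0$, $\|\varphi\|_\infty\le C\delta^{3/4}$ and
\[
|\varphi(y+t)-\varphi(y)|\le C\min(|t|,\delta)\le C\delta^{3/4}|t|^{1/4}.
\]
Recall that the left side of \eqref{eq:dep} is at most $4v(m)$. The quantities built from $\varphi$ therefore satisfy
\[
\|\Psi_k\|_{(r)}^2\le C\delta^{3/2}V,\qquad\|S_P(u)\|_{(r)}^2\le C\delta^{3/2}|P|\,m\,v(m)(|u|+u_0)^{1/2}.
\]
As in \eqref{eq:Xl}, it follows that $\|\Xi_c(\varphi)\|_{(r)}\le C\delta^{3/4}V^{1/2}$.

The $l$th dyadic grid of $[\sigma_1,\sigma_2]$ has $2^l$ pairs of neighbours, and each dyadic point is joined to $\sigma_1$ by at most one such pair from each grid. By continuity in $\sigma$ and since $r\ge2$,
\[
\big\|\sup_\sigma\Xi_c(\psi_\sigma)\big\|_{(r)}\le\|\Xi_c(\psi_{\sigma_1})\|_{(r)}+CV^{1/2}\sum_{l\ge0}2^{l/r}2^{-3l/4}\le CV^{1/2}.\qedhere
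\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Let $\Sigma$ be the covariance matrix of the errors. Extend $g\in\R^n$ by zero and let $\mathcal Fg$ be its Fourier series. By Parseval's identity and the Schwarz inequality, $(g^\top y)^2\le Cy^\top\Sigma y\int_{-\pi}^\pi|\mathcal Fg|^2|\omega|^{1-\alpha}d\omega$ for all $y\in\R^n$. Since $|m\omega|^{1-\alpha}\le1+m^2\omega^2$ for every $m>0$, this implies
\[
g^\top\Sigma^{-1}g\le Cm^{\alpha-1}\Big\{\sum_ig_i^2+m^2\sum_i(\Delta g_i)^2\Big\}.
\]
Take a smooth $\varphi\ne0$ supported in $(0,1)$ and an integer $D\le n$. For $S\subset\{0,\ldots,D-1\}$ put $f_S(x)=\theta D^{-j}\sum_{c\in S}\varphi(Dx-c)$. For a small constant $\theta$ these functions lie in the given ball, which we may centre at zero. With $m=n/D$, the display bounds the Kullback--Leibler divergence between the models with means $f_S$ and $0$ by $C\theta^2|S|n^\alpha D^{-2j-\alpha}$.

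For the $\mathcal L_2$-norm take $D\asymp n^{\alpha/(2j+\alpha)}$. The Varshamov--Gilbert lemma provides more than $2^{D/8}$ sets, including $\emptyset$, any two of which differ in at least $D/8$ elements. For the supremum norm take $D\asymp(n^\alpha/\log n)^{1/(2j+\alpha)}$ and use $\emptyset$ and the $D$ singletons. In both cases the functions are $c_0\theta D^{-j}$ apart, and the divergences are at most $C\theta^2$ times the logarithm of the number of functions. For small $\theta$, Fano's inequality \citep[Theorem 2.5]{T09} shows that every estimator has error at least $c_0\theta D^{-j}/2$, with probability bounded away from zero, for one of these functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Constants may now depend on $r$. We first construct $r$-wise independent Bernoulli$(\tau)$ variables, $m$ in number, which all equal one with probability at least $c_0(\tau/m)^{r/2}$, when $\tau\le1/2$ and $m\tau$ is large. The extremal order of this probability is known \citep{PYY11}; the following direct construction is enough here.

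Let $\pi_m$ be the Binomial$(m,\tau)$ mass function, put $z(t)=(t-m\tau)/\{m\tau(1-\tau)\}^{1/2}$, and let $Z=z(S)$ with $S\sim\pi_m$. By the central limit theorem, the matrix with entries $\E\{Z^{l+l'}\mathbf 1(|Z|\le1)\}$, $0\le l,l'\le r$, has a positive definite limit as $m\tau\to\infty$. Hence there is a polynomial $Q$ of degree at most $r$ with
\[
\E\{Q(Z)Z^l\mathbf 1(|Z|\le1)\}=z(m)^l\quad(0\le l\le r),\qquad\sup_{|z|\le1}|Q(z)|\le C(m/\tau)^{r/2}.
\]
For $\varepsilon=C^{-1}(\tau/m)^{r/2}$, the function
\[
t\mapsto\big[1-\varepsilon Q\{z(t)\}\mathbf 1\{|z(t)|\le1\}\big]\pi_m(t)+\varepsilon\mathbf 1(t=m)
\]
is nonnegative and has the same moments of orders $0,\ldots,r$ as $\pi_m$. Draw the number of ones from this law and place the ones uniformly at random. The probability that $l\le r$ given positions all carry a one is determined by the $l$th factorial moment, so it equals $\tau^l$. This proves $r$-wise independence, and all variables equal one with probability at least $\varepsilon$.

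By assumption, $nh\to\infty$ and $d(nh)^{-r/2}\to\infty$. Choose $A\to\infty$ so slowly that
\[
A=o(nh),\qquad\Lambda_n:=dA^{-1}(A^3nh)^{-r/2}\to\infty .
\]
Define $H$ and $T_1,\ldots,T_D$ as in Step 1 above, so that $D\asymp d/A$ and $|I_{T_c}|\asymp Anh$. Let $\tau\asymp A^{-2}$ be the probability that a standard Cauchy variable exceeds $A^2$. Then $\tau|I_{T_c}|\to\infty$, and we apply the construction independently on each $I_{T_c}$. Given the Bernoulli variables, draw the $\epsilon_i$ independently from the Cauchy law conditioned on $(A^2,\infty)$ for a one and on its complement for a zero. These errors are standard Cauchy and $r$-wise independent. Call $c$ bad if $\epsilon_i>A^2$ for all $i\in I_{T_c}$. By Chebyshev's inequality, at least $c_0\Lambda_n$ indices are bad with probability tending to one.

Fix a bad $c$. Choose $\chi_k\in[0,1]$ equal to one on the middle third of $T_c$ and to zero outside its middle two thirds, with $|\Delta^{2q}\chi_k|\le CH^{-2q}$. For large $n$, $s_\chi$ vanishes outside $J_{T_c}$ and $n^{-1}\sum_is_\chi(x_i)\ge c_0H/K$. At a minimizer $\wh\beta$, the derivative of $L_n$ in the direction $\chi$ is zero. Summing by parts $q$ times and using $\mu H^{-2q}\le A^{-2}$, we get
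\[
\frac1n\sum_i\psi\{\epsilon_i-\wh f_n(x_i)\}s_\chi(x_i)=2\lambda\sum_k\Delta^q\wh\beta_k\,\Delta^q\chi_k\le\frac{C}{A^2K}\sum_{k\in T_c^+}|\wh\beta_k| .
\]
If $\epsilon_i>A^2\ge2$, then $\psi(\epsilon_i-t)\ge1-4|t|/A^2$ for every $t$. Also, each knot interval contains at most $2n/K$ design points, because $K\le n$. The left side is therefore at least
\[
\frac{c_0H}{K}-\frac{C}{A^2K}\sum_{k\in T_c^+}|\wh\beta_k| .
\]
It follows that $\sum_{k\in T_c^+}|\wh\beta_k|\ge c_0A^2H$. By the Schwarz inequality and \eqref{eq:stab}, $\int_{J_{T_c}}\wh f_n^2\ge c_0A^4H/K$. Thus, with probability tending to one, $\|\wh f_n\|_\infty\ge c_0A^2$ and
\[
\|\wh f_n\|_2^2\ge c_0\Lambda_nA^5h=c_0A^{4-3r/2}(d/n)^{r/2}.
\]
For $r=2$ the last expression is $c_0Ad/n$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adams and Fournier(2003)]{AF03} Adams, R.A., Fournier, J.J.F., 2003. Sobolev Spaces, 2nd ed. Academic Press.

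\bibitem[Beran et al.(2003)]{BGS03} Beran, J., Ghosh, S., Sibbertsen, P., 2003. Nonparametric M-estimation with long-memory errors. J. Statist. Plann. Inference 117, 199--205.

\bibitem[Caron et al.(2021)]{CDM21} Caron, E., Dedecker, J., Michel, B., 2021. Gaussian linear model selection in a dependent context. Electron. J. Stat. 15.

\bibitem[Cattaneo et al.(2024)]{CFS24} Cattaneo, M.D., Feng, Y., Shigida, B., 2024. Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

\bibitem[Chen et al.(2015)]{CDP15} Chen, W.-K., Dafnis, N., Paouris, G., 2015. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. Adv. Math. 280, 643--689.

\bibitem[Davydov(1968)]{D68} Davydov, Yu.A., 1968. Convergence of distributions generated by stationary stochastic processes. Theory Probab. Appl. 13, 691--696.

\bibitem[de Boor(2001)]{DB01} de Boor, C., 2001. A Practical Guide to Splines, revised ed. Springer.

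\bibitem[Deb and Mukherjee(2024)]{DM24} Deb, N., Mukherjee, D., 2024. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

\bibitem[Eilers and Marx(1996)]{EM96} Eilers, P.H.C., Marx, B.D., 1996. Flexible smoothing with B-splines and penalties. Statist. Sci. 11, 89--121.

\bibitem[Eilers and Marx(2010)]{EM10} Eilers, P.H.C., Marx, B.D., 2010. Splines, knots, and penalties. WIREs Comput. Stat. 2, 637--653.

\bibitem[Giaquinta(1983)]{G83} Giaquinta, M., 1983. Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems. Princeton University Press.

\bibitem[Hall and Hart(1990)]{HH90} Hall, P., Hart, J.D., 1990. Nonparametric regression with long-range dependence. Stochastic Process. Appl. 36, 339--351.

\bibitem[Huang and Su(2021)]{HS21} Huang, J.Z., Su, Y., 2021. Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. Ann. Statist. 49, 3383--3407.

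\bibitem[Kalogridis(2026)]{K26} Kalogridis, I., 2026. Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993.

\bibitem[Kalogridis and Van Aelst(2020)]{KV20} Kalogridis, I., Van Aelst, S., 2020. Robust penalized spline estimation with difference penalties. arXiv:2012.13295.

\bibitem[Li and Ruppert(2008)]{LR08} Li, Y., Ruppert, D., 2008. On the asymptotics of penalized splines. Biometrika 95, 415--436.

\bibitem[Luo and Zhou(2026)]{LZ26} Luo, T., Zhou, Z., 2026. Simultaneous inference for nonlinear time series, a sieve M-regression approach. arXiv:2605.02253.

\bibitem[Peled et al.(2011)]{PYY11} Peled, R., Yadin, A., Yehudayoff, A., 2011. The maximal probability that $k$-wise independent bits are all 1. Random Structures Algorithms 38, 502--525.

\bibitem[Rice and Rosenblatt(1983)]{RR83} Rice, J., Rosenblatt, M., 1983. Smoothing splines: regression, derivatives and deconvolution. Ann. Statist. 11, 141--156.

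\bibitem[Tsybakov(2009)]{T09} Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

\bibitem[Wang et al.(2011)]{WSR11} Wang, X., Shen, J., Ruppert, D., 2011. On the asymptotics of penalized spline smoothing. Electron. J. Stat. 5, 1--17.

\bibitem[Wang(1996)]{W96} Wang, Y., 1996. Function estimation via wavelet shrinkage for long-memory data. Ann. Statist. 24, 466--484.

\bibitem[Wu(2005)]{Wu05} Wu, W.B., 2005. Nonlinear system theory: another look at dependence. Proc. Natl. Acad. Sci. USA 102, 14150--14154.

\bibitem[Wu(2007)]{Wu07} Wu, W.B., 2007. M-estimation of linear models with dependent errors. Ann. Statist. 35, 495--521.

\bibitem[Xiao(2019)]{X19} Xiao, L., 2019. Asymptotic theory of penalized splines. Electron. J. Stat. 13, 747--794.

\end{thebibliography}
\end{document}
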